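# Worst-Case Limits of Decomposed Mutual Information Estimation with Subexponential-Size Subview Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed Estimation of Mutual Information (DEMI) splits a view into $N$ subviews and adds $N$ contrastive bounds with $K$ candidates each. This raises the $\log K$ ceiling of InfoNCE to $N\log K$. We determine how much of the gain can be guaranteed when the views have $n$ bits and the subviews come from a family of description length $2^{o(n)}$, such as masks, fixed augmentations or circuits of subexponential size. Given any such family, with $B$ and $\log(NK)$ both $o(n)$, we construct one distribution with about $B$ nats of mutual information (MI) on which every member captures at most $\log K+11+O(NB\log K/n)$ nats. This holds with optimal critics and exact conditional negatives, even if the member is chosen with full knowledge of the distribution. Mixing $m=2^{o(n)}$ fresh samples into the subviews adds only $\log(m+1)$ to the bound. A noisy hashing scheme matches the leading constant. When $K\to\infty$ at most polynomially in $n$ and $\log n\ll B\ll n$, the best fraction of the MI that can be guaranteed is $\min\{1,N\log_2K/n\}+o(1)$.

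## 1 Introduction

Contrastive methods measure the dependence between two views $x$ and $y$ by asking a critic to find the true $y$ among $K$ candidates. The resulting InfoNCE bound (van den Oord et al., 2018) is at most $\log K$, so measuring $B$ nats takes about $e^B$ candidates. Sordoni et al. (2021) proposed DEMI as a way around this cost. It reveals $x$ gradually through $N$ subviews, for example by unmasking pixels, and bounds each term of the chain rule separately. Each term can contribute $\log K$, which suggests that $B/\log K$ subviews might suffice.

That count assumes that the subviews divide the information evenly. The chain rule gives no such guarantee, and the subviews must be produced by a procedure of reasonable size. We ask whether a better procedure, perhaps a large trained network, could always achieve an even division.

In the worst case it cannot, for the following intuitive reason. Let $x$ be a word from a random dictionary, in which each word has a label that it shares with $y$. A subview that reveals much less than $-\log p(x)-B$ nats about $x$ is explained equally well by words of every label. A subview that reveals more than $-\log p(x)$ nats identifies the word. All the information about $y$ therefore arrives in a window of width $B$, located at the surprisal of the input. If the word frequencies follow Zipf's law, this surprisal is spread uniformly over almost $n$ bits. A procedure too small to store the dictionary cannot tell where the window is, and only about $NB/n$ of its subviews land there.

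Our contributions are threefold. First, we turn this intuition into a non-asymptotic bound that holds simultaneously for all members of an arbitrary finite family of subview generators. The size of the family enters only through its double logarithm. Second, we give generators that match both main terms of the bound for large $K$. Third, we deduce the exact asymptotic worst-case fraction of the MI that DEMI captures with such families, in the regime stated in the abstract. Capturing a constant fraction takes order $n/\log K$ subviews, even when the MI is only polylogarithmic in $n$. The hard distribution is synthetic, and we make no claim about natural images or text.

## 2 Problem Setting

A *source* is a distribution $p(x,y)$ on $\{0,1\}^n\times\{0,1\}^n$. Logarithms are natural unless marked otherwise, and $\kappa=\log K$ with $K\ge2$.

### 2.1 DEMI Bound

Given subviews $x^1,\dots,x^N$, write $v_j=(x^1,\dots,x^j)$ and let $v_0$ be empty. The $j$-th term of DEMI, with the best critic, is

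$$C_j=\sup_\phi\ \mathbb E\left[\log\frac{e^{\phi(v_j,y_1)}}{\frac1K\sum_{k=1}^Ke^{\phi(v_j,y_k)}}\right].$$

Here $(v_j,y_1)$ follows the joint law, and $y_{2:K}$ are drawn independently from $p(y\mid v_{j-1})$. We set $I_{\rm DEMI}=\sum_{j=1}^N C_j$, which is at most $\min\{I(x;y),N\kappa\}$ (Sordoni et al., 2021).

Move the positive example to a uniformly random position $J$. The posterior of $J$ is the softmax of the conditional log-ratio (Ma and Collins, 2018), so

$$C_j=\kappa-H(J\mid v_j,y_{1:K}).\tag{1}$$

An upper bound on $I_{\rm DEMI}$ applies to all critics, however they were trained.

### 2.2 Subview Generators

A *generator* $G$ is a randomized map that receives $x$ and $m\ge0$ auxiliary pairs, and outputs $x^1,\dots,x^N$ in standard Borel spaces. The auxiliary pairs are fresh independent draws from the source. The critics see only the subviews. Masking, cropping and noise have $m=0$, while mixing an input with other examples has $m>0$. To split $y$ instead of $x$, exchange the two views everywhere.

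We consider finite families $\mathcal G$ of generators. There are $N^n$ ways to unmask all $n$ bits in $N$ stages, and $2^{O(S\log S)}$ randomized circuits with $S$ gates, inputs and outputs. Both families satisfy $\log\log|\mathcal G|=o(n)$ when $N,S\le2^{o(n)}$. So does any family of networks specified by $2^{o(n)}$ bits.

### 2.3 Sources

MI that is carried by rare events is hard to capture for reasons unrelated to subviews. To exclude this, we work with the class $\mathcal P(B)$ of sources satisfying

$$p(y\mid x)\le e^Bp(y)\quad\text{for all }x,y,\qquad\text{and}\qquad I(x;y)\ge B-1.$$

On every such source, plain InfoNCE with $K\le e^B$ candidates reaches $\log K-2$ (Sec. A.5).

## 3 A Barrier for Decomposition

**Proposition 1 (Zipf Barrier).** *Let $\mathcal G$ be a finite nonempty family of generators with $N$ subviews and $m$ auxiliary pairs. Put $b=\log(K(m+1))$, and let $B=\log q\ge b$ for an integer $q$. Define*

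$$\Theta=12\,(NK)^4(m+1)^2\log(4|\mathcal G|),\qquad W=n\log2-B-\log(16n\Theta).$$

*If $W>0$, there is a source in $\mathcal P(B)$ on which every $G\in\mathcal G$, applied to either view, satisfies*

$$I_{\rm DEMI}\ \le\ b+11+\frac{(N-1)(\log K+6)}{W}\,(B-b).\tag{2}$$

The proof is in Sec. A.3. One source defeats the whole family, so selecting or training a member on that source does not help.

For $m=0$, the quantity $B-b$ is essentially the bias of InfoNCE. When $W\approx n\log2$ and $K$ is large, Eq. 2 says that each further subview removes at most a fraction of about $\log_2K/n$ of this bias.

### 3.1 The Zipf Source

Set

$$k_0=\lceil\log_2\Theta\rceil,\qquad k_1=\lfloor n-\log_2(8nq)\rfloor,\qquad L=k_1-k_0+1.$$

Then $L\log2\ge W$. A *slot* is a triple $\sigma=(k,i,u)$ with a level $k\in\{k_0,\dots,k_1\}$, an index $i\in[2^k]$ and a label $u\in[q]$. Its weight is

$$\pi_k=\frac1{qL2^k}\ \le\ \pi_{\max}:=\frac1{q\Theta}.$$

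The weights sum to one, and under them the level and the label are independent and uniform. Up to a factor of two, the weights within a label follow a shifted Zipf law.

A *dictionary* assigns a word of $\{0,1\}^n$ to each slot. We draw two dictionaries $c$ and $d$ with independent uniform entries, and then fix them. To sample from the source, draw a uniform label $u$, draw two independent slots $\sigma_1,\sigma_2$ with that label according to their weights, and output $x=c(\sigma_1)$ and $y=d(\sigma_2)$.

### 3.2 Covering Bound

Bounding the $N$ terms one at a time could lose a constant per term, which would overwhelm Eq. 2. We instead bound the whole sum through the path of the pointwise MI.

**Proposition 2 (Covering Bound).** *Let the target $u$ be uniform on $q=e^B$ values, and let $Z_j=q\,p(u\mid v_j)$. Let $\xi,\xi'$ be standard exponential variables, independent of each other and of everything else. For any subviews, the DEMI value with target $u$ satisfies*

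$$I_{\rm DEMI}\le1+\int_0^B\Pr\big[\exists\, j\in\{0,\dots,N-1\}:\ \log Z_j-\xi'\le s\le\log Z_j+\kappa+\xi\big]\,ds.$$

The proof is in Sec. A.2. Each subview covers about $\kappa$ nats above its own pointwise MI, and overlaps count once. Subviews that say nothing about $u$ share one interval at the bottom of $[0,B]$. Subviews that nearly determine $u$ share one interval at the top.

For all other subviews, we show that $\log Z_j$ equals $\log\pi_k$ plus a variable independent of the level $k$, up to a bounded error. Since $\log\pi_k$ is spread over a range of length at least $W$, such a subview covers a given $s$ with probability about $\kappa/W$ at most.

## 4 Matching Generators

We now show that neither main term of Eq. 2 can be substantially improved for large $K$.

### 4.1 Noisy Hashing

The first generator reveals random hashes of $x$, each slightly shorter than $\log_2K$ bits. It occasionally replaces a hash by noise, which keeps every conditional likelihood ratio below $K$.

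**Proposition 3 (Noisy Hashing).** *Let $\kappa\ge6$ and $h,w\ge0$, and put*

$$T=\left\lceil\frac{w+\kappa\log\kappa+1}{\kappa-\log\kappa-4}\right\rceil.$$

*There is a generator with $m=0$, depending only on $n,N,K,h,w$, with the following property. On every source with $|\mathrm{supp}\,p(x)|\le e^{h+w}$ and $\mathbb E\,p(x\mid y)\le e^{-h}$,*

$$I_{\rm DEMI}\ge\Big(1-\frac1{\kappa-1}\Big)\min\Big\{1,\frac{N-1}T\Big\}\big(I(x;y)-2\big).$$

The proof is in Sec. A.4. Two choices of parameters are informative.

1. With $h=0$ and $w=n\log2$, the hypotheses hold for every source. For large $K$ with $\kappa\log\kappa=o(n)$, we get $T\approx n/\log_2K$, which matches the slope in Eq. 2.
2. Suppose $x$ is uniform on a set of size $e^{h+B}$ and, given $y$, uniform on a subset of size $e^h$. Then $w=B$ is allowed, and for large $K$ and $B\gg\kappa\log\kappa$, about $B/\log K$ subviews suffice. The uneven probabilities in our hard source are therefore essential.

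### 4.2 Decoy Lists

The second generator hides $x$ among the auxiliary inputs and shortens the list by a factor $K$ at each stage. It relies on the familiar multi-sample mixture behind InfoNCE (Poole et al., 2019). We include it only to show that the term $\log(m+1)$ is needed.

**Proposition 4 (Decoy Lists).** *Let $\kappa>2$, $m+1=K^{N-1}$ and $K^N\le e^B$. There is one generator that, on every source in $\mathcal P(B)$, attains*

$$I_{\rm DEMI}\ge\Big(1-\frac1{\kappa-1}\Big)\log(K(m+1))-4.$$

The proof is in Sec. A.5. In particular, the Zipf source does admit a good decomposition, at the price of exponentially many auxiliary samples per input.

## 5 Consequences

**Corollary 1 (Exact Worst-Case Fraction).** *Let $n\to\infty$ under the following conditions.*

1. *$K\to\infty$, and $K$ and $m$ are at most polynomial in $n$.*
2. *$B=\log q$ satisfies $B/\log n\to\infty$ and $B/n\to0$.*
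3. *$N\log_2K/n\to\alpha\in[0,\infty)$.*
4. *$\log\log(4|\mathcal G|)=o(n)$, and $\mathcal G$ contains the generator of Proposition 3 with $h=0$ and $w=n\log2$.*

*Then*

$$\inf_{p\in\mathcal P(B)}\ \max_{G\in\mathcal G}\ \frac{I_{\rm DEMI}}{I(x;y)}\ \longrightarrow\ \min\{1,\alpha\}.$$

*Proof.* We have $W=(1-o(1))\,n\log2$ and $b=o(B)$. Dividing Eq. 2 by $B-1$ gives the upper bound $\alpha+o(1)$, and the ratio never exceeds one. Since $T=(1+o(1))\,n/\log_2K$, Proposition 3 gives the matching lower bound. ∎

In this regime, the best circuit of subexponential size, chosen for the source, has no better worst-case guarantee than a generator that knows nothing about the source.

**Pooling the candidates.** Suppose $m=0$, $NK\le e^B$ and $(N-1)(\kappa+6)B\le W$. On the source of Proposition 1, every generator in $\mathcal G$ obtains at most $\log K+12$. Plain InfoNCE with the same total of $NK$ candidates obtains at least $\log K+\log N-2$. Decomposition can thus be worse than no decomposition by an arbitrarily large amount.

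**A numerical instance.** Take the image size and the value of $K$ from the ImageNet experiments of Sordoni et al. (2021): $224\times224$ color images, or $n=1{,}204{,}224$ bits, and $K=65{,}536$. Let $N=100$, $m=0$ and $B\approx500$, and let $\mathcal G$ be any family described by $10^{12}$ bits. Then $W>834{,}000$, and Eq. 2 gives a source with about 500 nats of MI on which $I_{\rm DEMI}<23.1$. The nominal ceiling $N\log K$ is 1109 nats.

## 6 Related Works

The closest work is Sordoni et al. (2021), who introduced DEMI and presented $N\log K$ as a potential gain. We know of no earlier bound on DEMI in terms of the complexity of its subviews. Poole et al. (2019) and Ryu et al. (2025) study the bias of a single InfoNCE term, and the latter identify its optimum with the $K$-way Jensen–Shannon divergence that appears in Eq. 1. McAllester and Stratos (2020) show that distribution-free, high-confidence lower bounds on MI are at most logarithmic in the sample size. That limit is statistical, whereas Eq. 2 concerns population values with exact conditional negatives.

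Telescoping density-ratio estimation (Rhodes et al., 2020) also divides a hard problem into easier ones. Chehab et al. (2023) prove benefits of annealing for exponential families. They also show that the arithmetic path can be exponentially inefficient unless it is tuned with the normalizing constant, which resembles the role of the unknown surprisal here.

Hiding a threshold in a code is not our idea. Chen, Cong and Li (2025) use MDS codes of unknown dimension against unmasking schedules for diffusion models. Kou and Wang (2026) use hidden random codebooks of different rates against parallel diffusion samplers. Dedić et al. (2009) use random supports to prove exponential sampling costs in black-box steganography. Those results concern algorithms with oracle access, and objectives other than DEMI. The new elements here are the covering bound, and a Zipf argument that handles arbitrary randomized subviews and auxiliary samples with a sharp leading constant.

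Our proofs also use standard tools: planting by resampling one entry, a discrete Tanaka formula, universal hashing (Carter and Wegman, 1979), and a Gallager-type moment bound.

## 7 Conclusion

For generators of subexponential size, and in the regime of Corollary 1, the number of subviews that DEMI needs in the worst case is set by the length of the input rather than by the amount of MI. Better critics and better conditional samplers cannot remove this cost. Guarantees closer to $N\log K$ need assumptions on the source, such as the flatness used in Proposition 3, or exponential resources.

Our results concern the value of the bound when one view is split. They do not address the quality of learned representations, splitting both views at once, or the values of DEMI's variational and importance-sampled surrogates.

## A Derivations

### A.1 Preliminaries

We use two standard inequalities.

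- **Ville's inequality.** A nonnegative supermartingale with initial mean $a$ ever exceeds $t$ with probability at most $a/t$.
- **McDiarmid's inequality.** Let $F$ be a function of independent variables that changes by at most $a_\sigma$ when variable $\sigma$ changes. Then $\Pr[F\ge\mathbb EF+t]\le\exp(-2t^2/\sum_\sigma a_\sigma^2)$.

The next lemma is used for the matching generators.

**Lemma 1.** *Let $r=p(y\mid v_j)/p(y\mid v_{j-1})$.*

1. *$C_j\ge\mathbb E\log\frac{Kr}{r+K-1}$.*
2. *If $r\le K$ always and $\kappa>2$, then $C_j\ge\big(1-\frac1{\kappa-1}\big)\,I(v_j;y\mid v_{j-1})$.*

*Proof.* For 1., use the critic $\log r$ and apply Jensen's inequality to the negatives, each of which has $\mathbb E\,r=1$.

For 2., write $I=\mathbb E\log r$, and let $\mathbb E_-$ denote expectation with $y$ drawn as a negative. By 1.,

$$I-C_j\le\mathbb E\log\Big(1+\frac{r-1}K\Big)\le\frac{\mathbb E(r-1)}K=\frac{\mathbb E_-(r-1)^2}K.$$

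The function

$$\frac{r\log r-r+1}{(r-1)^2}=\int_0^1\frac{1-t}{1+t(r-1)}\,dt$$

is decreasing, and it is at least $(\kappa-1)/K$ at $r=K$. Since $I=\mathbb E_-[r\log r-r+1]$, we get $\mathbb E_-(r-1)^2\le KI/(\kappa-1)$. ∎

### A.2 Proof of Proposition 2

Let $\mathbb E_0$ denote expectation when $u$ is uniform and independent of the subviews. Under this law, $Z_j$ is a martingale in the filtration generated by $(u,v_j)$, with $Z_0=1$ and $0\le Z_j\le q$. It is the density of the true law of $(u,v_j)$.

**One term.** Fix $v_j$. Put $\mu=p(\cdot\mid v_j)$ and $\nu=p(\cdot\mid v_{j-1})$, and let $\bar\mu$ be the law of the shuffled candidates $u_{1:K}$. Then

$$I(J;u_{1:K})=\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\bar\mu\|\nu^{\otimes K})\le\mathrm{KL}(\mu\|\nu)-K\,\mathrm{KL}\Big(\tfrac1K\mu+\tfrac{K-1}K\nu\,\Big\|\,\nu\Big).$$

The inequality holds because the divergence from a product measure is at least the sum of the marginal divergences. By Eq. 1,

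$$C_j\le\mathbb E_0\big[Z_{j-1}f(Z_j/Z_{j-1})\big],\qquad f(r)=r\log r-(r+K-1)\log\frac{r+K-1}K.$$

The integrand is taken to be zero when $Z_{j-1}=0$.

We have $f(1)=f'(1)=0$ and

$$f''(r)=\frac{K-1}{r(r+K-1)}\le\frac1r\min\Big\{1,\frac Kr\Big\}.$$

Let $\beta_j(z)=|Z_j-z|$ when $z$ lies between $Z_{j-1}$ and $Z_j$, and let $\beta_j(z)=0$ otherwise. Taylor's formula with integral remainder gives

$$I_{\rm DEMI}\le\int_0^q\frac{A(z)}z\,dz,\qquad A(z)=\sum_{j=1}^N\mathbb E_0\Big[\min\Big\{1,\frac{KZ_{j-1}}z\Big\}\beta_j(z)\Big].$$

**Summing at a fixed level.** We have the identity

$$\beta_j(z)=(Z_j-z)^+-(Z_{j-1}-z)^+-\mathbf 1\{Z_{j-1}>z\}(Z_j-Z_{j-1}).$$

Together with the martingale property, it yields

$$\mathbb E_0[\beta_j(z)\mid u,v_{j-1}]=\mathbb E_0\big[\min\{Z_{j-1},z\}-\min\{Z_j,z\}\mid u,v_{j-1}\big].\tag{3}$$

For $z\le1$, telescoping gives $A(z)\le z$. These levels contribute at most $1$.

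For $z>1$, note that $\min\{1,Ka/z\}=\Pr[a\ge ze^{-\xi}/K]$. Fix $\xi$, and let $\tau$ be the first $j$ with $Z_j\ge ze^{-\xi}/K$. Only terms with $j>\tau$ contribute. By Eq. 3, their sum is at most

$$\mathbb E_0\big[\mathbf 1\{\tau<N\}\min\{Z_\tau,z\}\big]=\mathbb E\big[\mathbf 1\{\tau<N\}\min\{1,z/Z_\tau\}\big]=\Pr\big[\tau<N,\ Z_\tau\le ze^{\xi'}\big].$$

On the last event, some $j<N$ satisfies $ze^{-\xi}/K\le Z_j\le ze^{\xi'}$. Average over $\xi$ and substitute $z=e^s$. ∎

### A.3 Proof of Proposition 1

We first study the label as the target. For a dictionary $c$, let $\mu_c$ be the law of the labelled word $(c(\sigma),u)$, where $\sigma=(k,i,u)$ is drawn according to the weights.

In the next two lemmas, a generator receives $m+1$ labelled words drawn from $\mu_c$. The first is the *anchor*, and its label is hidden from the generator. We write $F(c)$ for the DEMI value whose target is the anchor's label.

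**Lemma 2.** *For every such generator,*

$$\mathbb E_cF(c)\le b+10.2+\frac{(N-1)(\kappa+6)}W\,(B-b).$$

*Proof.* **Notation.** A finite measure on tuples of labelled words induces a measure $\nu$ on pairs consisting of the anchor's label and $v_N$. There are finitely many tuples, so a single probability measure dominates all the laws of $v_N$.

Write $\nu_j(u)$ for the density of $\nu(u,\cdot)$ restricted to $v_j$, evaluated at the observed $v_j$. Write $\nu_j=\sum_u\nu_j(u)$, and let $\|\nu\|$ be the total mass of $|\nu|$.

If $v_N$ has law $R$ and $\nu\ge0$, then $\nu_j/R_j$ is a nonnegative supermartingale. Ville's inequality gives

$$\Pr\big[\max_j\nu_j/R_j>t\big]\le\|\nu\|/t.\tag{4}$$

**Step 1: planting.** Draw the following independently: a random dictionary $\tilde c$, a uniform word $X$, a slot $\sigma=(k,i,U)$ according to the weights, and a uniform label $U'$. Put $\sigma'=(k,i,U')$ and $\pi=\pi_k$. Obtain $c$ from $\tilde c$ by writing $X$ in slot $\sigma$. Obtain $c'$ from $\tilde c$ by writing $X$ in slot $\sigma'$.

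We run the generator on the anchor word $X$ in three experiments.

- In the *real* experiment, the auxiliary words come from $\mu_c$. Then $c$ is a random dictionary, and given $c$, the pair $(U,v_N)$ has the law that defines $F(c)$.
- In the *primed* experiment, they come from $\mu_{c'}$. The same statement holds for $(c',U',v_N)$, and $U$ is independent of this triple.
- In the *ideal* experiment, they come from $\mu_{\tilde c}$. The conditional law $R$ of $v_N$ depends only on $(\tilde c,X)$, so $k$ is independent of $(\tilde c,X,U,v_N)$.

The real and primed experiments are each within total variation distance $m\pi_{\max}$ of the ideal one. We work in the ideal experiment unless stated otherwise.

Let $P,P',\tilde P$ be the measures induced by $m+1$ independent draws from $\mu_c,\mu_{c'},\mu_{\tilde c}$ respectively. Let $\Gamma$ be the contribution of slot tuples that avoid both $\sigma$ and $\sigma'$. It is the same for all three, so

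$$P=\Gamma+D,\qquad P'=\Gamma+D',\qquad\tilde P=\Gamma+\tilde D,$$

where $D,D',\tilde D$ are nonnegative and each has mass at most $2(m+1)\pi$. The variable in Proposition 2 is $Z_j=qP_j(U)/P_j$. We read $0/0$ as $0$.

**Step 2: first-order expansion.** For $0\le a\le m$, consider the measure induced by placing $(X,U)$ in position $a$ and drawing the other positions from $\mu_{\tilde c}$. Let $\Phi$ be the sum of these $m+1$ measures. It depends only on $(\tilde c,X,U)$, and its term $a=0$ gives $\Phi_j(U)\ge R_j$. We claim that

$$\|D(U,\cdot)-\pi\Phi(U,\cdot)\|\le2m(m+1)\pi^2+m\pi/q.\tag{5}$$

Classify the slot tuples that use $\sigma$ by the first position $a$ where it occurs. Class $a$ has measure

$$\pi\,(\mu_c-\pi\delta_{(X,U)})^{\otimes a}\otimes\delta_{(X,U)}\otimes\mu_c^{\otimes(m-a)}.$$

Each of the $m$ factors other than $\delta_{(X,U)}$ has mass at most one and is within $2\pi$ of $\mu_{\tilde c}$ in norm. So class $a$ differs from the $a$-th term of $\pi\Phi$ by at most $2m\pi^2$.

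The remaining tuples use $\sigma'$ but not $\sigma$, which requires $U'\ne U$. If such a tuple has anchor label $U$, then $\sigma'$ occurs in an auxiliary position. These tuples have mass at most $m\pi/q$. This proves Eq. 5.

Let $\mathcal E$ be the event that $|D_j(U)-\pi\Phi_j(U)|\le\pi R_j/2$ for all $j$. Apply Eq. 4 to the variation measure of the difference in Eq. 5. This gives

$$\Pr[\mathcal E^c]\le4m(m+1)\pi_{\max}+2m/q.$$

On $\mathcal E$, we have

$$\tfrac12\pi R_j\le\tfrac12\pi\Phi_j(U)\le D_j(U)\le\tfrac32\pi\Phi_j(U).\tag{6}$$

**Step 3: two maximal variables.** Define

$$S_-=\max_j\frac{qP'_j(U)}{P'_j},\qquad S_+=\max\Big\{6(m+1),\ \max_j\frac{D_j+D'_j+\tilde D_j}{\pi R_j}\Big\}.$$

In the primed experiment, $U$ is uniform and independent of $(c',v_N)$. Hence $qP'_j(U)/P'_j$ is a nonnegative martingale that starts at $1$. So $S_-\ge1$, and Ville's inequality gives $\mathbb E\log S_-\le1$ in that experiment.

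In the ideal experiment, Eq. 4 gives $\Pr[S_+>t]\le6(m+1)/t$. Hence $\mathbb E\log S_+\le\log(6(m+1))+1$.

**Step 4: three cases.** Define

$$Z_j^*=\pi\,\frac{q\,\Phi_j(U)}{\tilde P_j}.$$

The fraction is a function of $(\tilde c,X,U,v_N)$, so it is independent of $k$. On $\mathcal E$, each $j$ falls into one of the following cases.

*Top: $\Gamma_j\le D_j+D'_j+\tilde D_j$.* Then $P_j\le2S_+\pi R_j$, while $P_j(U)\ge\pi R_j/2$ by Eq. 6. Hence $Z_j\ge q/(4S_+)$.

Outside the top case, $P_j$, $P'_j$ and $\tilde P_j$ all lie in $[\Gamma_j,2\Gamma_j]$. Two cases remain.

*Bottom: $D_j(U)\le\Gamma_j(U)$.* Then

$$Z_j\le\frac{2q\,\Gamma_j(U)}{\Gamma_j}\le\frac{4q\,P'_j(U)}{P'_j}\le4S_-.$$

*Middle: $D_j(U)>\Gamma_j(U)$.* By Eq. 6, $P_j(U)$ lies between $\frac12\pi\Phi_j(U)$ and $3\pi\Phi_j(U)$. Also $P_j/\tilde P_j\in[\frac12,2]$. Hence $Z_j^*/4\le Z_j\le6Z_j^*$.

The index $j=0$ always satisfies the bottom estimate, because $Z_0=1$.

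**Step 5: integration.** Apply Proposition 2 and average over $c$. The values of $s$ in $[0,\kappa]$ and $[B-\log(m+1),B]$ contribute at most $b$. The remaining interval has length $B-b$. If a point $s$ in it is covered and $\mathcal E$ holds, then one of the following occurs:

- (a) $s\le\kappa+\log(4S_-)+\xi$;
- (b) $s\ge B-\log(4S_+)-\xi'$;
- (c) $\log Z_j^*\in[s-\kappa-\xi-\log6,\ s+\xi'+\log4]$ for some $1\le j\le N-1$.

Evaluated in the primed experiment, the probability of (a) integrates over $s\ge\kappa$ to at most $\log4+2$. The probability of (b) integrates over $s\le B-\log(m+1)$ to at most $\log24+2$.

For (c), condition on $(\tilde c,X,U,v_N,\xi,\xi')$. As $k$ varies, $\log Z_j^*$ is either infinite or uniform on $L$ points spaced by $\log2$. An interval of length $\ell$ contains at most $\ell/\log2+1$ of these points. Averaging over $\xi$ and $\xi'$ shows that (c) has probability at most

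$$(N-1)\frac{\kappa+2+\log48}{L\log2}\le\frac{(N-1)(\kappa+6)}W.$$

Finally, we pay for $\mathcal E^c$ and for two changes of experiment, from real to ideal and from ideal to primed. Since $\Theta\ge4m+6$, the cost at each $s$ is at most

$$m(4m+6)\pi_{\max}+2m/q\le3m/q.$$

Its integral is at most $3(B-b)e^{-(B-b)}/K\le3/(2e)$. Including the $1$ from Proposition 2, the constants sum to $5+\log96+3/(2e)<10.2$. ∎

**Lemma 3.** *For every such generator,*

$$\Pr_c\Big[F(c)>\mathbb E_cF+\tfrac34\Big]\le\frac1{16|\mathcal G|}.$$

*Proof.* By Eq. 1, $C_j$ equals $\kappa$ minus the least expected log loss of a predictor of $J$. Put $\eta=1/(4N+1)$, and restrict to predictors of the form $(1-\eta)\rho+\eta/K$, where $\rho$ is an arbitrary predictor. Call the resulting sum $F^\eta$. Then

$$0\le F-F^\eta\le-N\log(1-\eta)\le\tfrac14.$$

Every restricted loss lies in $[0,\log(5NK)]$, and $\log(5NK)\le1.2NK$.

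Change the word in one slot of weight $\pi$. The law of $(u,v_N)$ changes by at most $\delta=(m+1)\pi$ in total variation. By the triangle inequality, the expected total variation distance between the two versions of $p(u\mid v_{j-1})$ is at most $2\delta$. So the law of $(J,v_j,u_{1:K})$ changes by at most $\delta+2(K-1)\delta\le2K\delta$.

It follows that $F^\eta$ changes by at most $2.4(NK)^2(m+1)\pi$. The sum of the squares of these bounds over all slots is at most

$$5.76\,(NK)^4(m+1)^2\pi_{\max}\le\frac1{2q\log(4|\mathcal G|)}.$$

McDiarmid's inequality gives

$$\Pr\big[F^\eta>\mathbb EF^\eta+\tfrac12\big]\le(4|\mathcal G|)^{-q}\le\frac1{16|\mathcal G|},$$

since $q\ge2$. Outside this event, $F\le F^\eta+\frac14\le\mathbb EF+\frac34$. ∎

**Completing the proof.** Fix $d$ and $G\in\mathcal G$. Given the labels of the auxiliary words, a generator can sample their $y$-views from $d$ and then run $G$. This defines a generator of the kind treated in Lemmas 2 and 3, and it does not depend on $c$.

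Given the anchor's label, $y$ is independent of the subviews. The candidates $y_{1:K}$ can therefore be obtained by passing the candidates $u_{1:K}$ independently through $p(y\mid u)$. By Eq. 1 and data processing, $I_{\rm DEMI}\le F(c)$.

Lemmas 2 and 3 and a union bound now show that Eq. 2 holds for all $G\in\mathcal G$, except with probability $1/16$ over the dictionaries. By symmetry, the same is true when $y$ is split.

It remains to check membership in $\mathcal P(B)$. For all dictionaries,

$$p(y\mid x)\le\sum_up(y\mid u)=q\,p(y).$$

There are at most $2q2^{k_1}\le2^n/(4n)$ slots. So a sampled word also occupies another slot with probability at most $1/(4n)$, and otherwise it determines its label. Since $W>0$ implies $B\le n\log2$,

$$\mathbb E_{c,d}\big[H(u\mid x)+H(u\mid y)\big]\le\frac B{2n}<0.35.$$

Moreover, $I(x;y)\ge B-H(u\mid x)-H(u\mid y)$. By Markov's inequality, $I(x;y)\ge B-1$ except with probability $0.35$.

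The total failure probability is at most $0.35+1/8<1$, so suitable dictionaries exist. ∎

### A.4 Proof of Proposition 3

**Construction.** Let $Q_0$ be the largest power of two not exceeding $e^h$, and let $Q$ be the largest power of two not exceeding $K/\kappa$. Draw independent uniformly random affine maps $g_0,\dots,g_T$ over $\mathbb F_2$. The map $g_0$ has $Q_0$ possible outputs, and each of the others has $Q$.

Put $o_0=g_0(x)$. For $t\ge1$, independently let $o_t$ be a uniform symbol with probability $1/\kappa$, and let $o_t=g_t(x)$ otherwise. Write $\omega(o\mid a)$ for this noise channel, so that $1/(\kappa Q)\le\omega\le1$.

Choose $\min\{N-1,T\}$ times $t_1<t_2<\cdots$ uniformly from $[T]$. The view $v_j$ contains the maps $g$, the chosen times, and $o_0,\dots,o_{t_j-1}$. After the last chosen time, one further view contains all the symbols and $x$. Any remaining views repeat it.

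**Each chosen symbol is nearly captured.** The likelihood ratio for $y$ contributed by $o_t$ is

$$\frac{p(o_t\mid g,o_{<t},y)}{p(o_t\mid g,o_{<t})}\le\kappa Q\le K.$$

The critic for term $j+1$ may ignore everything that is revealed after $o_{t_j}$. Put $I_t=I(o_t;y\mid g,o_{<t})$. Lemma 1 and an average over the chosen times give

$$I_{\rm DEMI}\ge\Big(1-\frac1{\kappa-1}\Big)\min\Big\{1,\frac{N-1}T\Big\}\sum_{t=1}^TI_t.$$

By the chain rule,

$$\sum_{t=1}^TI_t\ge I(x;y)-I(o_0;y\mid g)-H(x\mid g,o_{0:T}).$$

It suffices to bound each of the last two terms by one.

**The first hash.** By Jensen's inequality and the pairwise independence of hash values,

$$H(o_0\mid y,g)\ge-\log\mathbb E\,p(o_0\mid y,g)\ge-\log\big(e^{-h}+1/Q_0\big).$$

Hence $I(o_0;y\mid g)\le\log(1+Q_0e^{-h})\le\log2$.

**The residual entropy.** Put $\omega_t=\omega(o_t\mid g_t(x))$. These variables are i.i.d. and independent of $x$.

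Condition on $x$, its hash values and the symbols. The hash values of any $x'\ne x$ remain uniform, so the likelihood of $x'$ has mean $1/(Q_0Q^T)$. Jensen's inequality gives

$$H(x\mid g,o_{0:T})\le\mathbb E\log\Big(1+\frac1{p(x)\,Q_0\prod_{t=1}^TQ\omega_t}\Big).$$

We apply the inequality $\log(1+z)\le\kappa z^{1/\kappa}$ and bound each factor. First,

$$\mathbb E\,p(x)^{-1/\kappa}\le|\mathrm{supp}\,p(x)|^{1/\kappa}\le e^{(h+w)/\kappa},\qquad Q_0\ge e^h/2.$$

Next, separate the clean and the noisy outcome and use $Q\ge K/(2\kappa)$:

$$\mathbb E(Q\omega_t)^{-1/\kappa}\le Q^{-1/\kappa}+\kappa^{1/\kappa-1}\le e^{-1}(2\kappa)^{1/\kappa}\Big(1+\frac e\kappa\Big)\le e^{-(\kappa-\log\kappa-4)/\kappa}.$$

Therefore

$$H(x\mid g,o_{0:T})\le\kappa\exp\Big(\frac{w+\log2-T(\kappa-\log\kappa-4)}\kappa\Big)\le1,$$

by the choice of $T$. ∎

### A.5 Proof of Proposition 4

Put $M=m+1$ and $r(x,y)=p(y\mid x)/p(y)$. The first subview lists $x$ and the $m$ auxiliary inputs in random order. Each later subview divides the current list into $K$ equal blocks and names the block that contains $x$. The last block is $x$ alone.

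Given $v_j$, the position of $x$ is uniform in the current block. So $p(y\mid v_j)$ is the average of $p(y\mid\cdot)$ over that block. Consequently, the likelihood ratio of every term after the first is at most $K$.

Let $Z=p(y\mid v_1)/p(y)$, so that $Z\ge r(x,y)/M$. We use Lemma 1, the bounds $KM\le e^B$ and $r\le e^B$, and $\mathbb E\log r\ge B-1$. They give

$$C_1\ge\kappa-\mathbb E\log\Big(1+\frac{KM}r\Big)\ge\kappa-\mathbb E\log\frac{2e^B}r\ge\kappa-1-\log2.$$

This step holds for all $K\ge2$. With $M=1$, it is the InfoNCE estimate quoted in Sec. 2.3.

Also $\mathbb EZ\le(e^B+m)/M\le2e^B/M$, so $I(v_1;y)\le B-\log M+\log2$. The remaining terms of the chain rule therefore sum to at least $\log M-1-\log2$. By Lemma 1, DEMI captures at least a fraction $1-1/(\kappa-1)$ of them. Adding $C_1$ and using $2(1+\log2)<4$ proves the claim. ∎
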